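# Continuous scheduling of approximate eigenvector assignment for switched systems: the least controller order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers discrete-time switched linear systems whose matrices depend continuously on a parameter in a compact polyhedron of dimension $d\ge1$. We assume that, at each parameter value, some mode-dependent static feedback makes the closed-loop subsystems simultaneously triangularisable, with a stability margin that is uniform in the parameter. We ask whether such a design can be made continuous in the parameter. In general, no continuous linear controller of any order preserves exact triangularisability. Approximate triangularisability, to any prescribed accuracy in the norm of a common quadratic Lyapunov function, can always be preserved, but this may require memory. The main result is that $2d-1$ controller states suffice for real systems with real controllers, and $d-1$ suffice for complex controllers. These orders do not depend on the state dimension, on the numbers of subsystems and inputs, or on the accuracy. Neither can be lowered in general. The proof establishes existence and does not provide an efficient algorithm.

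## 1 Introduction

We study the family of discrete-time switched systems (DTSS)
$$x_{k+1}=A_{i(k)}(\theta)x_k+B_{i(k)}(\theta)u_k,\qquad i(k)\in\{1,\dots,N\},\tag{1}$$
with $x_k\in\mathbb F^n$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The matrices depend continuously on a parameter $\theta$ in a compact polyhedron $\Theta$. Switching is arbitrary, and the subsystems may have different numbers of inputs.

The controller knows $\theta$ and the active subsystem. A *controller of order $q$* has the form
$$\begin{bmatrix}u_k\\ z_{k+1}\end{bmatrix}=K_{i(k)}(\theta)\begin{bmatrix}x_k\\ z_k\end{bmatrix},\qquad z_k\in\mathbb F^q,\tag{2}$$
and is *static* if $q=0$. It gives the closed-loop matrices
$$T_i(\theta)=\begin{bmatrix}A_i(\theta)&0\\0&0\end{bmatrix}+\begin{bmatrix}B_i(\theta)&0\\0&I_q\end{bmatrix}K_i(\theta).\tag{3}$$

Stable matrices that generate a solvable Lie algebra, or equivalently are simultaneously triangularisable over $\mathbb C$, admit a common quadratic Lyapunov function (CQLF) [1]. Haimovich, Braslavsky and Felicioni [2] turned this criterion into a design method that assigns one common eigenvector at a time. Haimovich and Braslavsky [3] gave an approximate version for controllable single-input systems. Their Theorem 3 shows that, for data near an exactly solvable instance, the computed closed loop is near an exactly triangularisable one.

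The exact design in that theorem is allowed to change with the data, so the computed gains may jump. Jumps are undesirable when gains are scheduled on an operating point or updated from an estimated model. This suggests the following problem.

**Problem 1.** Suppose that the Lie-algebraic design problem has a static solution at every $\theta$, with a uniform stability margin. Is there a controller (2), continuous in $\theta$, whose closed loop is stable and as close to triangularisable as desired? If so, what order is required?

If only a CQLF is wanted, there is no difficulty. The usual linear matrix inequalities (LMIs) are convex, so their solutions can be patched into a continuous static feedback. That patching does not preserve triangular structure.

Later work on the structural approach gives genericity conditions [4, 5] and treats common eigenvector bases [6], also approximately [7]. It does not address continuous dependence on the plant. Continuous feedback for families of non-switched systems is a classical subject [8] that is still being developed [9]. Adding controller states in order to interpolate local designs is also a known idea [10]. Here the straightforward interpolation, which runs overlapping local designs in parallel, uses a number of states proportional to $nd$, where $d=\dim\Theta$.

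The main contribution of this paper is the solution of Problem 1. The least order that works for all $d$-parameter families is $2d-1$ over $\mathbb R$ and $d-1$ over $\mathbb C$. Thus one controller state suffices for any real one-parameter family, however large the plant. We also show that the approximation introduced in [3] for numerical reasons cannot in general be avoided in scheduling.

Section 2 specifies what is meant by approximate triangularisation. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs of Theorems 1 and 2 are in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $M^*$ the adjoint, $M^+$ the pseudoinverse, and $\mathrm d(v,\mathcal V)$ the distance from a vector to a set. We write $j=\sqrt{-1}$ and let $\pi(x,z)=x$. We set $e=2$ if $\mathbb F=\mathbb R$ and $e=1$ if $\mathbb F=\mathbb C$, so that $e$ is the dimension of $\mathbb C$ over $\mathbb F$.

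## 2 Feedback Control Design

### 2.1 Approximate triangularisation

The first definition is taken from [3].

**Definition 1 ($\gamma$-SLASF).** Let $0<\gamma\le1$. The pairs $(A_i,B_i)$ are *$\gamma$-SLASF* (Solvable Lie Algebra with Stability by Feedback) if there are complex $K_i$ such that the matrices $A_i+B_iK_i$ are simultaneously triangularisable and have spectral radii at most $1-\gamma$.

The scaling of a controller state is arbitrary, so we measure closeness to triangular form in a way that does not depend on coordinates. A similar measure is used in [7].

**Definition 2.** Matrices $T_1,\dots,T_N$ are *$(\rho,\epsilon)$-triangular* if there are an invertible complex $P$ and upper triangular $\Lambda_i$ such that
$$\|\Lambda_i\|\le\rho,\qquad\|P^{-1}T_iP-\Lambda_i\|<\epsilon\quad\text{for all }i.\tag{4}$$
They are *$(\rho,\epsilon)$-diagonal* if the $\Lambda_i$ can be taken diagonal.

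If $\rho+\epsilon\le1$, then $\|P^{-1}x\|^2$ is a CQLF both for the $T_i$ and for the triangularisable matrices $P\Lambda_iP^{-1}$. The next lemma collects standard scaling arguments.

**Lemma 1.** Let the $T_i$ be $r\times r$.

i) Suppose that $\|T_i-R_i\|\le\delta$, with $0<\delta\le1$, where the $R_i$ are simultaneously triangularisable, with spectral radii at most $\rho$ and norms at most $M$. Then the $T_i$ are $(\rho,C\delta^{1/r})$-diagonal, where $C$ depends only on $r$ and $M$.

ii) If the restrictions of the $T_i$ to a common invariant subspace and the induced maps on the quotient are both $(\rho,\epsilon)$-diagonal, then so are the $T_i$.

iii) If the $T_i$ are $(\rho,\epsilon)$-diagonal, there is a unitary $U$ such that the strictly lower triangular part of each $U^*T_iU$ has norm at most $C\epsilon$, where $C$ depends only on $r$.

*Proof.* i) Triangularise the $R_i$ unitarily and rescale the basis by $1,t,\dots,t^{r-1}$, with $t=\delta^{1/r}$. The off-diagonal entries of $R_i$ become at most $Mt$ in modulus, and the entries of $T_i-R_i$ at most $\delta t^{1-r}=t$.

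ii) Rescaling one of the two blocks makes the off-diagonal block arbitrarily small.

iii) After permuting the columns of $P$, QR factorisation with pivoting gives $P=UDR$. Here $D$ is diagonal, positive and non-increasing, and $R$ is unit upper triangular with entries of modulus at most 1. Then $U^*T_iU=DR(\Lambda_i+E_i)R^{-1}D^{-1}$ with $\|E_i\|<\epsilon$. The norms of $R^{\pm1}$ are bounded in terms of $r$, and conjugation by $D$ does not enlarge entries below the diagonal. ∎

By i), the two notions in Definition 2 are equivalent as $\epsilon\to0$. By iii), they imply the approximate unitary triangular form sought in [3].

### 2.2 Common eigenvectors under dynamic feedback

Controller states cannot create common eigenvectors that the plant lacks.

**Lemma 2.** Fix $\theta$, let $T_i$ be as in (3), and put $r=n+q$.

i) If the $T_i$ are simultaneously triangularisable, there are $0\ne v\in\mathbb C^n$ and eigenvalues $\lambda_i$ of $T_i$ such that $(\lambda_iI-A_i)v\in\operatorname{Im}B_i$ for all $i$.

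ii) If the $T_i$ are $(1,\epsilon)$-diagonal, there are a unit vector $v\in\mathbb C^n$ and numbers $|\lambda_i|\le1$ such that $\mathrm d((\lambda_iI-A_i)v,\operatorname{Im}B_i)\le\sqrt r\,\epsilon$ for all $i$. Moreover, $\lambda_1$ is within $2r\epsilon$ of an eigenvalue of $T_1$.

*Proof.* Write $T_iP=P(\Lambda_i+E_i)$ and $G=\pi P\neq0$. By (3), $A_iG+B_iV_i=G(\Lambda_i+E_i)$ for some $V_i$. In i) we may take $E_i=0$, and $v$ is the first nonzero column of $G$. In ii), normalise a column of largest norm and take the corresponding diagonal entries of the $\Lambda_i$. By the Bauer–Fike theorem and continuity of eigenvalues, each component of the union of the $\epsilon$-discs about the entries of $\Lambda_1$ contains an eigenvalue of $T_1$. ∎

## 3 Main Results

The first theorem needs neither controllability nor exact solvability.

**Theorem 1.** For all $n,d\ge1$ and $\epsilon>0$ there is $\delta=\delta(n,d,\epsilon)>0$ with the following property. Let $\dim\Theta\le d$ and $0\le\rho\le1$. Suppose that, at each $\theta\in\Theta$, some complex static gains make the closed loop of (1) $(\rho,\delta)$-triangular. Then there is a controller over $\mathbb F$, continuous in $\theta$, of order
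$$q=ed-1=\begin{cases}2d-1,&\mathbb F=\mathbb R,\\ d-1,&\mathbb F=\mathbb C,\end{cases}$$
whose closed loop is $(\rho,\epsilon)$-diagonal at every $\theta\in\Theta$.

The matrix $P$ in (4) depends on $\theta$ and is not claimed to be continuous.

**Corollary 1.** Let $\dim\Theta\le d$, with $d\geq1$, let (1) be $\gamma$-SLASF at every $\theta$, and let $0<\epsilon<\gamma$. Then some controller over $\mathbb F$ of order $ed-1$, polynomial in $\theta$, makes the closed loop $(1-\gamma,\epsilon)$-diagonal at every $\theta$. This closed loop has a CQLF that is continuous in $\theta$. It is exponentially stable under arbitrary switching and sufficiently slow variation of $\theta$.

*Proof.* By Lemma 1 i), the hypothesis of Theorem 1 holds with $\rho=1-\gamma$ for every $\delta>0$. Condition (4) is open and $\Theta$ is compact, so the resulting controller can be replaced by a uniform polynomial approximation.

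The strict Lyapunov inequalities are convex in the Lyapunov matrix and open in $\theta$. A partition of unity therefore gives a continuous CQLF. By uniform continuity, it still decreases by a uniform factor when $\theta$ changes by a small enough amount at each step. ∎

The orders in Theorem 1 cannot be reduced.

**Theorem 2.** For each $d\ge1$ and each $\mathbb F$ there are a family (1) on the $d$-simplex and an $\epsilon>0$ such that:

i) $n=e+1$, every subsystem is controllable and has at most $e$ inputs, and the system is $\frac12$-SLASF at every $\theta$;

ii) no continuous controller over $\mathbb F$ of order less than $ed-1$ makes the closed loop $(1,\epsilon)$-triangular at every $\theta$.

Nor can the tolerance in Corollary 1 be set to zero.

**Theorem 3.** There is a real one-parameter family (1), with $n=3$ and two controllable single-input subsystems, that is $\frac12$-SLASF at every $\theta$ and has the following property. No continuous controller, of any order and over either field, makes the closed loop simultaneously triangularisable at every $\theta$.

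Theorem 3 is proved in Section 4.2. The proof of Theorem 1 pools the local designs into $n(d+1)$ approximate common eigenvectors and gives them continuous weights. A vector is kept only where it is not negligible relative to the others. For weights in general position, each parameter accounts for at most $e$ redundant vectors. One more state is saved by treating separately the points where this bound is attained.

The count resembles Forster's bound of $n+d$ generators for a module [11], and weighting bases by their determinants is the viewpoint of valuated matroids [12]. No results from those works are used.

## 4 Examples

Below, the *chain* is the subsystem $x_1^+=x_2,\ x_2^+=x_3,\ x_3^+=u$, where $x^+$ is the successor state. Its assignable eigenvectors are the multiples of $(1,z,z^2)$, with eigenvalue $z$.

### 4.1 Real static gains must jump

Let $\theta\in[0,1]$, $s=(1+2\theta)/5$ and $t=(3-2\theta)/5$. The two subsystems are
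$$x_1^+=sx_2,\quad x_2^+=sx_3,\quad x_3^+=u\qquad\text{and}\qquad y_1^+=ty_2,\quad y_2^+=ty_3,\quad y_3^+=u,$$
where $y=\big((8x_1+5x_3)/6,\ x_2,\ -(10x_1+4x_3)/3\big)$.

A common assignable eigenvector is a multiple of $(1,z,z^2)$ with $y_1y_3=y_2^2$, which reads $(z^2+1)(z^2+4)=0$. For $z=\pm j$, the eigenvalues of the two subsystems have moduli $(s,2t)$. For $z=\pm2j$, they have moduli $(2s,t)$.

Assign the second conjugate pair when $\theta\le\frac12$ and the first otherwise, and set the remaining eigenvalue to zero. This shows that the family is $\frac15$-SLASF, with real gains.

Now suppose that continuous real static gains give a $(1,\epsilon)$-triangular closed loop, with $\epsilon$ small. By Lemmas 1 and 2 and compactness, $T_1(\theta)$ has an eigenvalue within $1/20$ of $js$ or of $2js$. The second alternative must hold at $\theta=0$, where $2t>1$, and the first at $\theta=1$, where $2s>1$. Both conditions are closed in $\theta$, so they hold together at some point. The real $3\times3$ matrix $T_1$ then has four distinct eigenvalues, which is impossible.

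By Theorem 1, one real controller state removes the jump. So does allowing complex static gains.

### 4.2 Exact triangularisation cannot be scheduled

Let $\theta\in[0,\frac12]$, $c(\theta)=\frac12\sin(1/\theta)$ and $c(0)=0$. Subsystem 1 is the chain, and subsystem 2 is
$$x_1^+=x_2,\qquad x_2^+=x_3+\theta\,(x_2-c(\theta)x_1),\qquad x_3^+=u.$$
Both are controllable and continuous in $\theta$. In the coordinates $x_1$, $x_2-cx_1$, $x_3-cx_2$, choose the feedback that sends the last coordinate to zero. The closed-loop matrices are then upper triangular, with diagonals $(c,0,0)$ and $(c,\theta,0)$. Hence the family is $\frac12$-SLASF.

For $\theta>0$, the only common assignable eigenvector is $(1,c,c^2)$, up to scale. By Lemma 2 i), any triangularisable closed loop has $c(\theta)$ as an eigenvalue of $T_1(\theta)$. If the controller is continuous at $0$, every point of $[-\frac12,\frac12]$ is then an eigenvalue of $T_1(0)$. This contradiction proves Theorem 3.

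## 5 Conclusions

When Lie-algebraic design is feasible with a uniform margin throughout a $d$-parameter family, it can be scheduled continuously to any accuracy, though in general not exactly. The worst-case cost is $2d-1$ real or $d-1$ complex controller states.

Two questions remain. The real families in Theorem 2 use two-input subsystems, and Section 4.1 shows sharpness for real single-input systems only when $d=1$. Also, the proof gives a very small $\delta$ and no useful bound on the derivatives of the gains, so an efficient construction is still needed.

## A Appendix

### A.1 Two auxiliary lemmas

The first lemma is a general position statement whose constant does not depend on the functions to be avoided.

**Lemma 3.** Given $d$ and a finite list of linear forms $\ell_s$ on $\mathbb R^r$, there is $L\ge1$ with the following property. Let $\Theta_0,\dots,\Theta_d$ be compact semialgebraic subsets of a compact polyhedron $\Theta$, with $\dim\Theta_k\le k$. Let $t_s:\Theta\to\mathbb R$ be continuous. Then there is a continuous $w:\Theta\to[-L,L]^r$ such that, at each $\theta\in\Theta_k$, the forms satisfying
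$$|\ell_s(w(\theta))-t_s(\theta)|\le1\tag{5}$$
span a space of dimension at most $k$.

*Proof.* Use maximum norms. List the sets $I$ of indices of $k+1$ independent forms, $0\le k\le d$, and write $F_I=(\ell_s(w)-t_s)_{s\in I}$. We need $\|F_I\|>1$ on $\Theta_k$.

Given $w$ and $h>0$, approximate $F_I$ within $h$ by a polynomial map $F'$. Since $\dim F'(\Theta_k)\le k$, adding a small constant ensures that $\|F'\|\ge m>0$ on $\Theta_k$. The map
$$F''=F'+hF'/\max\{\|F'\|,m\}$$
has norm at least $h$ on $\Theta_k$ and is within $2h$ of $F_I$. Because the forms are independent, $F_I$ can be changed to $F''$ by changing $w$. This moves $w$ and every other $F_{I'}$ by at most $Ch$, where $C\ge1$ depends only on the forms.

Start from $w=0$ and treat the sets $I$ in turn. Divide $h$ by $4C$ at each step, ending with $h=4$. Later steps move $F_I$ by less than half of the value of $h$ used for it, so finally $\|F_I\|>2$ on $\Theta_k$. The total change in $w$ is bounded in terms of the list alone. ∎

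We call $t_s$ the *target* of $\ell_s$, and call the form *resonant* where (5) holds.

Let $\Omega$ be the rotation of $\mathbb R^2$ by a right angle, and let $Q$ be positive definite. Call $T$ *$Q$-conformal* if $Q^{-1/2}TQ^{1/2}$ is multiplication by a complex number $\zeta$. This is equivalent to $T$ commuting with $Q\Omega$, and it implies $TQT^\top=|\zeta|^2Q$.

**Lemma 4.** Let $\nu$ be a seminorm on $\mathbb R^2\times\mathbb R^2$ with $\nu(0,y)\le\|y\|$, and let $0<\delta\le1$. For $k=0,1$, let $\|Q_k^{\pm1}\|\le M$, and let $T_k$ be $Q_k$-conformal, with spectral radius at most $\rho\le1$ and $\nu(x,T_kx)\le\delta\|x\|$. Put $Q_t=(1-t)Q_0+tQ_1$. For each $t\in[0,1]$ there is a $Q_t$-conformal $T$, with spectral radius at most $\rho$, such that $\nu(x,Tx)\le C\sqrt\delta\|x\|$. The constant $C$ depends only on $M$.

*Proof.* Let $D=T_1-T_0$ have singular values $s_1\ge s_2$ and left singular vectors $v_1,v_2$. Since $\nu(0,Dx)\le2\delta\|x\|$, we have $s_k\nu(0,v_k)\le2\delta$. If $s_2\ge\sqrt\delta$, then $\nu(0,y)\le4\sqrt\delta\|y\|$ for all $y$, and $T=0$ works.

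Otherwise, let $T$ be the unique $Q_t$-conformal matrix with $v_2^\top T=v_2^\top T_0$. This row is within $\sqrt\delta$ of $v_2^\top T_1$. Applying the triangle inequality to
$$v_2^\top TQ_tT^\top v_2=(1-t)\|Q_0^{1/2}T^\top v_2\|^2+t\|Q_1^{1/2}T^\top v_2\|^2$$
shows that the spectral radius of $T$ is at most $\rho+C\sqrt\delta$.

Write $T-T_0=v_1h^\top$. The commutation relations give $[v_1h^\top,Q_t\Omega]=t[D,Q_1\Omega]$. Multiplying on the left by $v_2^\top$ and using $\Omega v_1=\pm v_2$ yields $\|h\|\le Cs_1$. Hence $\nu(0,(T-T_0)x)\le C\delta\|x\|$. Finally, if the spectral radius of $T$ exceeds $\rho$, scale it down to $\rho$. This changes $T$ by at most $C\sqrt\delta$. ∎

### A.2 Proof of Theorem 1

By Lemma 1 i), after reducing $\delta$ we may assume that the given static closed loops are $(\rho,\delta)$-diagonal. Put $p=n(d+1)$ and $q=ed-1$.

The positive constants $c,C,L$ depend only on $n$ and $d$, and $c,C$ may change from line to line. We choose a large $\Gamma$, then a small $\eta>0$ depending on $\Gamma$, and finally $\delta\le\eta^{2L+1}$. Constants $C_\Gamma$ may also depend on $\Gamma$. None of these choices depends on the family.

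#### A.2.1 Pooling the local designs

The gains and the matrices $P,\Lambda_i$ that satisfy (4) at one point also satisfy it nearby. Take a triangulation of $\Theta$ so fine that one choice $P_\alpha,\Lambda_{i,\alpha}$ works on the closed star of each vertex $\alpha$. After barycentric subdivision, the vertices can be given colours $0,\dots,d$ that are distinct within each simplex.

Let $b_\alpha$ be the barycentric coordinates, and put $\phi_\alpha=\max\{0,b_\alpha-1/(2d+2)\}$. Functions of the same colour have disjoint closed supports, and at each point some $\phi_\alpha$ is positive.

Form the $n\times p$ matrix $F(\theta)$ with one block $\sum\phi_\alpha P_\alpha$ for each colour. Likewise, form the diagonal matrices $\Lambda_i(\theta)=\operatorname{diag}(\lambda_{i,a})$ with blocks $\sum\min\{1,(2d+2)b_\alpha\}\Lambda_{i,\alpha}$. Then $|\lambda_{i,a}|\le\rho$, and at each $\theta$
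$$A_iF+B_iV_i=F(\Lambda_i+E_i)\quad\text{for some }V_i\text{ and some }\|E_i\|<\delta.\tag{6}$$

Regard $\mathcal M=\mathbb C^p$ as $\mathbb F^{ep}$. Define $G^0:\mathcal M\to\mathbb F^n$ by $G^0\xi=F\xi$ if $\mathbb F=\mathbb C$, and by $G^0\xi=\operatorname{Re}(F\xi)$ if $\mathbb F=\mathbb R$. This map is onto and is piecewise linear in $\theta$. Call the $p$ factors of $\mathcal M$ *atoms*, so that each atom has $e$ columns. For a set $J$ of column indices, let $\mathcal M_J$ be the corresponding coordinate subspace.

Continuous weights $w_a(\theta)\in[-L,L]$ will be chosen below. Put
$$D=\operatorname{diag}(\eta^{w_a}),\qquad G=G^0D.$$
From now on, use on $\mathbb F^n$ the $\theta$-dependent inner product in which $GG^*=I$. Norms, adjoints and determinants refer to it.

Define the seminorms $\nu_i(x,y)=\mathrm d(y-A_ix,\operatorname{Im}B_i)$. Since $\|D^{-1}E_iD\|\le\eta$, equation (6) gives
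$$\nu_i(G\xi,G\Lambda_i\xi)\le\eta\|\xi\|,\qquad\nu_i(0,y)\le\|y\|,\qquad\nu_i(x,0)\le2\|x\|.\tag{7}$$
The third bound follows from the first two with $\xi=G^*x$.

Let $G_a$ be the restriction of $G$ to atom $a$. Denote its largest and smallest singular values by $\overline\sigma_a$ and $\underline\sigma_a$. In the real case, denote its columns by $g_{a1},g_{a2}$.

#### A.2.2 General position

Let $H\in\mathbb F^{q\times ep}$ be constant. For a set $J$ of $n+\omega$ columns, $1\le\omega\le q$, let $\mathcal D_J$ be the set of $\theta$ where $G^0|_{\mathcal M_J}$ is onto but $\xi\mapsto(G^0\xi,H\xi)$ is not injective on $\mathcal M_J$.

For fixed $\theta$, this requires a $q\times\omega$ matrix to lose rank, a condition of real codimension $(2/e)(q-\omega+1)$ on $H$. By the dimension formula for fibres of semialgebraic sets [13], we can fix $H$ so that, for all $J$,
$$\dim\mathcal D_J\le d-(2/e)(q-\omega+1)=2\omega/e-d.\tag{8}$$
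A negative bound means that the set is empty. For $k<d$, let $\Theta_k$ be the union of the closures of those $\mathcal D_J$ that have dimension at most $k$. Let $\Theta_d=\Theta$.

We apply Lemma 3 to the variables $w_1,\dots,w_p,s_0,s_1,\dots,s_p$. Square brackets denote determinants of columns of $G$. The forms and targets are as follows, and the last two types are used only when $\mathbb F=\mathbb R$.

- **(R1)** Take a set $S$ of $n-1$ columns, and columns $g,g'$ of distinct atoms $a,a'$. The form is $w_{a'}-w_a$. Its target is defined by requiring that form minus target equal $\log_\eta|[S,g']/[S,g]|$.
- **(R2)** Take a set $S$ of $n-1$ columns and an atom $a$. The form is $s_a$, and its target is
$$6L\left(\frac{[S,g_{a1}]^2}{[S,g_{a1}]^2+[S,g_{a2}]^2}-\frac12\right).$$
- **(R3)** Take a set $S$ of $n-2$ columns and atoms $a\ne b$. Let $Y_a,Y_b$ be the maps into $\mathbb R^n/\operatorname{span}S$ induced by $G_a,G_b$. The form is $s_0$, and its target is $\log_4\big(\Gamma^{-1}\ln\operatorname{cond}(Y_a^{-1}Y_b)\big)$.

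No target depends on the weights. The list of forms depends only on $n$ and $d$, and hence so does $L$.

The targets are not defined everywhere. We use them only where the relevant determinants (in (R2), the denominator) exceed positive bounds fixed by $\Gamma$ and $\eta$, and where the condition number in (R3) is at least 2. As the weights range over $[-L,L]^p$, these points lie in a fixed compact subset of the domain of the target. We restrict each target to that subset and extend it continuously to $\Theta$ before applying the lemma.

Fix the resulting functions and put $f(\theta)=\exp(-\Gamma4^{s_0(\theta)})$. Then $f_{\min}\le f\le f_{\max}$ for positive bounds that depend only on $\Gamma$ and $L$, and $f_{\max}\to0$ as $\Gamma\to\infty$.

#### A.2.3 Discarding columns

Write $\langle t\rangle=\min\{1,\max\{0,t\}\}$ and $\tau=1/(2\sqrt p)$. Each column receives a continuous score $u$. If $\mathbb F=\mathbb C$, the score of atom $a$ is $2\overline\sigma_a/\tau-2$. If $\mathbb F=\mathbb R$, put
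$$\psi_a=\frac{\|g_{a1}\|^2}{\|g_{a1}\|^2+\|g_{a2}\|^2},\qquad z_a=4\big(6L(\psi_a-\tfrac12)-s_a\big).$$
The columns $g_{a1}$ and $g_{a2}$ then receive, with the upper and lower sign respectively, the scores
$$\max\Big\{-1,\ \min\big\{2\overline\sigma_a/\tau-2,\ \ 2\pm\langle2-\underline\sigma_a/f\rangle z_a\big\}\Big\}.$$
These equal $-1$ near any point where $G_a=0$, so they are continuous.

A column is *active* if $u\ge0$. Let $J(\theta)$ be the set of active columns. Note that $J(\theta)\subset J(\theta_0)$ for $\theta$ near $\theta_0$. Define
$$\chi=\operatorname{diag}\langle u-1\rangle,\qquad\kappa=\operatorname{diag}\langle u\rangle,\qquad\tilde G=G\chi,\qquad\tilde\Lambda_i=\kappa\Lambda_i'.$$
In the complex case $\Lambda_i'=\Lambda_i$. In the real case, $\Lambda_i'$ acts on atom $a$ as multiplication by
$$\operatorname{Re}\lambda_{i,a}+j\langle\underline\sigma_a/f-2\rangle\operatorname{Im}\lambda_{i,a}.$$
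This number is real whenever the two scores of the atom differ. Thus $\chi$ and $\kappa$ commute with $\Lambda'_i$. The $\tilde\Lambda_i$ are commuting normal matrices of norm at most $\rho$, with range in $\mathcal M_J$.

The *residual* of matrices $R_i$ on $\mathcal M$ is the maximum of $\nu_i(\tilde G\xi,\tilde GR_i\xi)$ over $i$ and $\|\xi\|\le1$.

**Claim 1.** We have $\tilde G\tilde G^*\ge cI$. The residual of the $\tilde\Lambda_i$ is at most $C(\eta+\sigma)$. Here $\sigma$ is the largest $\underline\sigma_a<3f$ among atoms with an active column, and $\sigma=0$ if there is none.

*Proof.* For each unit $x$, some atom has $\|G_a^*x\|\ge2\tau$. If $\mathbb F=\mathbb C$ or $\underline\sigma_a\ge2f$, then $\chi=I$ on this atom. Otherwise $G_a$ is within $2f$ of a map of rank one. If $z_a\ge0$, its first column has $\chi=1$ and $\psi_a\ge\frac13$. If $z_a\le0$, its second column has $\chi=1$ and $1-\psi_a\ge\frac13$. Hence $\|\tilde G^*x\|^2\ge4\tau^2/3-Cf\ge c$.

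Since $\chi\kappa=\chi$, we have $\tilde G\tilde\Lambda_i=G\Lambda_i'\chi$. By (7), it remains to estimate the effect of reducing the imaginary part of $\lambda_{i,a}=\alpha+j\alpha'$ in the real case. Take $|\zeta|=1$ with $\|G_a\zeta\|=\underline\sigma_a$. From $G_a(\lambda_{i,a}\zeta)=\alpha G_a\zeta+\alpha'G_a(j\zeta)$ and (7),
$$\nu_i(0,\alpha'G_a(j\zeta))\le\eta+3\underline\sigma_a.$$
Also $\nu_i(0,\alpha'G_a\zeta)\le\underline\sigma_a$. Thus $\nu_i(0,\alpha'G_a\xi)\le(\eta+4\underline\sigma_a)|\xi|$ for all $\xi\in\mathbb C$. ∎

#### A.2.4 Counting the active columns

Put $\omega(\theta)=|J(\theta)|-n$, which is non-negative by Claim 1.

At a fixed $\theta$, choose a set $S_0$ of $n$ columns of $G$ with the largest determinant in modulus. By the Cauchy–Binet formula this modulus is at least $c$, so the inverse of the basis $S_0$ has norm at most $C$. By Cramer's rule, all columns have coordinates of modulus at most 1 in this basis.

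Link two distinct atoms if a column of one has a coordinate of modulus at least $\eta$ along a basis column of the other. Each link makes a form (R1) resonant. Call the connected components *clusters*. The *rank* of a cluster is its number of basis columns. Every column of a cluster lies within $C\eta$ of the span of these basis columns. A cluster of rank zero is therefore a single atom with no active column.

**Claim 2.**

i) If $\theta\in\Theta_k$, then $\omega(\theta)\le ek$.

ii) If $\omega(\theta)=ed$, every cluster of positive rank is of one of two kinds.

- It has rank $e$ and consists of *full* atoms, which have all columns active and $\underline\sigma_a>3f$.
- $\mathbb F=\mathbb R$, and it has rank 1 and consists of a single *lone* atom, which has $\underline\sigma_a\le C\eta$ and exactly one active column, of norm at least $c$.

*Proof.* Consider a cluster of $m+1$ atoms and rank $r\ge1$. Its contribution to $\omega$ is its number of active columns minus $r$. Its links give $m$ independent resonant forms. Let $m_0$ be the sum of the numbers $m$ over all clusters.

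If $\mathbb F=\mathbb C$, the contribution is at most $m+1-r\le m$, and $m_0\le k$ on $\Theta_k$. This proves i). Equality $\omega=ed$ forces $r=1$ with all atoms active. Active atoms have $\underline\sigma_a\ge\tau>3f$, which proves ii).

Let $\mathbb F=\mathbb R$. Call an atom *tied* if $\underline\sigma_a\le f$ and both its columns are active. Then $\overline\sigma_a\ge\tau$ and $|z_a|\le2$. Some row $(y_1,y_2)$ of the coordinate matrix of $G_a$ in the basis $S_0$ has norm at least $c$. Since $G_a$ is within $f$ of rank one,
$$\big|y_1^2/(y_1^2+y_2^2)-\psi_a\big|\le Cf.$$
By Cramer's rule, the form $s_a$ in (R2) is therefore resonant when $\Gamma$ is large. If there are $t_0$ tied atoms, it follows that
$$m_0+t_0\le k\quad\text{on }\Theta_k.\tag{9}$$

In a cluster of rank 1, all atoms have $\underline\sigma_a\le C\eta\le f$. Its contribution is thus at most $m$ plus its number of tied atoms. A cluster of rank $r\ge2$ contributes at most $2m+2-r\le2m$. Hence $\omega\le2m_0+t_0\le2k$, which proves i).

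Suppose that $\omega=2d$. Then $m_0=d$, $t_0=0$, and all these bounds are equalities. A cluster of rank 1 has $m=0$ and one active column. As in Claim 1, that column carries at least a third of the squared norm of its atom, so the atom is lone. Every other cluster of positive rank has rank 2 and all columns active. Its atoms are not tied, so they satisfy $\underline\sigma_a>f$ and $\overline\sigma_a\ge\tau$.

It remains to exclude $\underline\sigma_a\le3f$ in such a cluster. Let $S$ be $S_0$ without the two basis columns of the cluster, and represent the maps $Y_b$ of (R3) in these two columns. For atoms $b$ of the cluster, the singular values of $Y_b$ agree with those of $G_b$ up to constant factors.

If $\underline\sigma_a\le3f$, some column of $Y_a^{-1}$ has norm at least $c/f$. The corresponding coordinate vector is a column of some $Y_b$, so $\|Y_a^{-1}Y_b\|\ge c/f$. Also $\|Y_b^{-1}Y_a\|\ge\|Y_a\|/\|Y_b\|\ge c$, and both norms are at most $C/f$. For large $\Gamma$ this gives
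$$f^{-1/4}\le\operatorname{cond}(Y_a^{-1}Y_b)\le f^{-4}.$$
Thus $a\neq b$ and the form $s_0$ is resonant. Together with the $m_0=d$ forms from the links, this gives $d+1$ independent resonant forms, contrary to Lemma 3. ∎

#### A.2.5 The points with $ed$ redundant columns

The set $\Theta^*=\{\theta:\omega(\theta)=ed\}$ is closed. Near it, we arrange that the dynamics on $\mathcal M$ nearly descend to $\mathbb F^n$, so that no controller states are needed on $\Theta^*$. Put $\Pi=\tilde G^+\tilde G$.

**Claim 3.** There are a closed neighbourhood $\mathcal N$ of $\Theta^*$, continuous matrices $\hat\Lambda_i$, and a continuous $\beta:\Theta\to[0,1]$ with the following properties.

i) The range of $\hat\Lambda_i$ lies in $\mathcal M_J$. Outside $\mathcal N$, $\hat\Lambda_i=\tilde\Lambda_i$ and $\beta=0$. Near $\Theta^*$, $\beta=1$.

ii) On $\mathcal N$, the $\hat\Lambda_i$ have norms at most $C_\Gamma$ and residual at most $C_\Gamma\sqrt\eta$.

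iii) On $\mathcal N$, the restrictions of $\hat\Lambda_i((1-\beta)I+\beta\Pi)$ to $\mathcal M_J$ are within $C_\Gamma\eta$ of simultaneously triangularisable matrices with spectral radii at most $\rho$. On $\Theta^*$, the same is true of $\tilde G\hat\Lambda_i\tilde G^+$.

*Proof.* The set $J$ is locally constant on $\Theta^*$, because its size there is maximal. Two full atoms in the same cluster have ranges within $C_\Gamma\eta$ of each other. Those in different clusters have ranges separated by an angle of at least $c$. Hence the partition of the full atoms into clusters is also locally constant.

So $\Theta^*$ splits into finitely many compact pieces on which these data are constant. On each piece, choose a *leader* in each cluster of full atoms. For a full atom $a$ with leader $b$, put $R_a=G_b^+G_a$. Then
$$\|R_a^{\pm1}\|\le C_\Gamma,\qquad\|G_a-G_bR_a\|\le C_\Gamma\eta.\tag{10}$$
The columns of the leaders and the active columns of the lone atoms form a basis of $\mathbb F^n$ whose inverse has norm at most $C_\Gamma$.

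Let $\mathcal N$ be a union of small disjoint closed neighbourhoods of the pieces. We require that no further columns become active there. We also require that the estimates above and those of Claim 2 ii) persist, with adjusted constants. On $\mathcal N$, the matrices $\chi$ and $\kappa$ are scalar on full atoms, and $\Lambda_i'$ is real on lone atoms.

For each full atom we construct paths $\Lambda_{i,a}(\theta,t)$, $0\le t\le1$, from $\lambda_{i,a}$ to $R_a^{-1}\lambda_{i,b}R_a$. They will be jointly continuous, commute for different $i$, and have spectral radii at most $\rho$ and norms at most $C_\Gamma$. They will also satisfy
$$\nu_i(G_a\xi,G_a\Lambda_{i,a}\xi)\le C_\Gamma\sqrt\eta\,|\xi|.\tag{11}$$
By (7) and (10), both endpoints satisfy (11) even with $\eta$ in place of $\sqrt\eta$. In the complex case, use straight segments.

In the real case, apply Lemma 4 with $\nu(\xi,\xi')=\nu_i(G_a\xi,G_a\xi')$, $Q_0=I$ and $Q_1=(R_a^\top R_a)^{-1}$. At each $(\theta,t)$ it gives a matrix $Q_t^{1/2}\zeta Q_t^{-1/2}$, with $|\zeta|\le\rho$, that satisfies (11) strictly once the constant is increased. This condition is convex in $\zeta$. For fixed $\zeta$ it is open in $(\theta,t)$, because $\nu_i$ is an infimum of continuous functions. A partition of unity makes $\zeta$ continuous. Adding straight segments at both ends gives the required endpoints.

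Choose a continuous $t:\Theta\to[0,1]$ that is supported in $\mathcal N$ and equals 1 near $\Theta^*$. Obtain $\hat\Lambda_i$ from $\tilde\Lambda_i$ by replacing the block of each full atom by $\kappa_a\Lambda_{i,a}(\theta,t(\theta))$. Choose $\beta$ supported in $\{t=1\}$ and equal to 1 near $\Theta^*$. This gives i). Part ii) follows from (11) and Claim 1, in which $\sigma\le C\eta$ on $\mathcal N$.

The $\hat\Lambda_i$ commute, so iii) holds where $\beta=0$. Where $t=1$, obtain $G'$ from $\tilde G$ by replacing $G_a$ by $G_bR_a$ for each full atom. Define $X_i$ on the basis above by $X_iG_b=G_b\lambda_{i,b}$ for leaders, and by $X_ig=(\operatorname{Re}\lambda_{i,a})g$ for the active column $g$ of a lone atom $a$. The $X_i$ commute and have spectral radii at most $\rho$, and
$$G'\hat\Lambda_i=X_iG'.$$

Consequently, $\hat\Lambda_i((1-\beta)I+\beta G'^+G')$ acts as $(1-\beta)\hat\Lambda_i$ on the invariant subspace $\ker G'$, and as $X_i$ on the quotient. These matrices are therefore simultaneously triangularisable, with spectral radii at most $\rho$, and they preserve $\mathcal M_J$. Moreover, $G'\hat\Lambda_iG'^+=X_i$. Since $\|G'-\tilde G\|\le C_\Gamma\eta$ and $\tilde G\tilde G^*\ge cI$, part iii) follows. ∎

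#### A.2.6 The controller

By Claims 1 and 3, at each $\theta$ there are matrices $V_i$ for which
$$\Delta_i=A_i\tilde G+B_iV_i-\tilde G\hat\Lambda_i$$
has norm less than $Cf_{\max}$, and less than the smaller bound $C_\Gamma\sqrt\eta$ if $\theta\in\mathcal N$. These conditions are convex in $V_i$. They persist near each point because $\mathcal N$ is closed. We may therefore take $V_i$ continuous. Put $\Lambda_i^\sharp=\hat\Lambda_i+\tilde G^+\Delta_i$. Its range lies in $\mathcal M_J$, and
$$A_i\tilde G+B_iV_i=\tilde G\Lambda_i^\sharp.\tag{12}$$

Next define
$$E=I-\chi G^*(G\chi G^*)^{-1}G(I-\chi),\qquad\hat G=\begin{bmatrix}G^0\\H\end{bmatrix}DE.$$
Then $GE=\tilde G$, so $\pi\hat G=\tilde G$. The matrix $E$ preserves $\mathcal M_J$. It is invertible, because Sylvester's identity gives $\det E=\det(G\chi^2G^*)/\det(G\chi G^*)$.

If $\theta\notin\Theta^*$, then $\hat G$ is injective on $\mathcal M_{J(\theta)}$. This is clear if $\omega=0$. If $1\le\omega\le q$ and injectivity fails, then $\theta\in\mathcal D_J$. By (8), $\theta\in\Theta_k$ with $k=2\omega/e-d$. Claim 2 then gives $\omega\le2\omega-ed$, contradicting $\omega<ed$.

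On $\Theta\setminus\Theta^*$ there is a continuous $W_0:\mathbb F^{n+q}\to\mathcal M$ such that
$$\tilde GW_0=\pi,\qquad W_0\hat G\xi=\xi\quad\text{for }\xi\in\mathcal M_{J(\theta)}.\tag{13}$$
Indeed, near $\theta_0$ take a continuous left inverse $W_1$ of $\hat G$ restricted to $\mathcal M_{J(\theta_0)}$. Then $W_1+\tilde G^+(\pi-\tilde GW_1)$ satisfies (13). The conditions are affine, so these local choices can be patched.

Finally, set
$$W=(1-\beta)W_0+\beta\tilde G^+\pi,\qquad T_i=\hat G\Lambda_i^\sharp W.$$
Both are continuous on all of $\Theta$, and $\tilde GW=\pi$. By (12), $\pi T_i=A_i\pi+B_iV_iW$. Thus $T_i$ is the closed loop (3) of a continuous controller of order $q$. The input is given by $V_iW$, and the controller update by the last $q$ rows of $T_i$.

If $\theta\notin\Theta^*$, all the $T_i$ map into $\hat G\mathcal M_J$, and so induce zero on the quotient. By (13), on this subspace they are simultaneously similar to the restrictions of $\Lambda_i^\sharp((1-\beta)I+\beta\Pi)$ to $\mathcal M_J$. If $\theta\in\Theta^*$, the $T_i$ vanish on $\ker\pi$ and induce $\tilde G\Lambda_i^\sharp\tilde G^+$ on the quotient.

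Outside $\mathcal N$, these matrices are within $Cf_{\max}$ of commuting normal matrices of norm at most $\rho$. On $\mathcal N$, Claim 3 places them within $C_\Gamma\sqrt\eta$ of simultaneously triangularisable matrices with spectral radii at most $\rho$ and norms at most $C_\Gamma$.

By Lemma 1 i) and ii), taking $\Gamma$ large makes the $T_i$ $(\rho,\epsilon)$-diagonal outside $\mathcal N$. Taking $\eta$ small afterwards does the same on $\mathcal N$. ∎

### A.3 Proof of Theorem 2

Let $n=e+1$, and let $\theta_0,\dots,\theta_d$ be barycentric coordinates on the simplex. Subsystem 1 is $x_k^+=x_{k+1}$ for $k\le e$, with $x_n^+=u$. Its assignable eigenvectors are the multiples of $v(z)=(1,z,\dots,z^e)$, with eigenvalue $z$.

For $c\in\mathbb C$, put $p_c(z)=z-c$ if $\mathbb F=\mathbb C$, and $p_c(z)=(z-c)(z-\bar c)$ if $\mathbb F=\mathbb R$. Let $\mathbf p_c$ be the row vector with $\mathbf p_cv(z)=p_c(z)$. For $h>0$, let $\Sigma(c,h)$ be the subsystem whose inputs are $x_1^+,\dots,x_e^+$, with $x_n^+$ determined by
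$$\mathbf p_cx^+=hx_1.$$
It is controllable, because $\mathbf p_c$ is not a multiple of $(1,0,\dots,0)$. It admits $v(z)$ as an eigenvector with eigenvalue $\lambda$ exactly when $\lambda p_c(z)=h$. In particular, $|\lambda|\le1$ requires $|p_c(z)|\ge h$.

Choose distinct $\mu_0,\dots,\mu_d$ with $|\mu_k|\le\frac12$ and $\operatorname{Im}\mu_k>0$. Put $c_k=\mu_k+r$. Take $r>0$ so small that the closed discs of radius $2r$ about the $\mu_k$ and $\bar\mu_k$ are disjoint, and that $|p_{c_k}(\mu_l)|\ge10r$ for $l\ne k$. Let $O_k$ be the open disc of radius $r$ about $\mu_k$, together with its conjugate if $\mathbb F=\mathbb R$. Then $|p_{c_k}|<5r$ on $O_k$.

We add two groups of subsystems.

- For $c$ in the compact set $\mathcal C=\{|z|\le1\}\setminus\bigcup_kO_k$, put $h_c=\frac12\min_k|p_c(\mu_k)|>0$. Finitely many of the open sets $\{|p_c|<h_c\}$ cover $\mathcal C$. Add the corresponding subsystems $\Sigma(c,h_c)$.
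- For each $k$, add $\Sigma(c_k,h_k(\theta))$. Here $h_k$ is continuous with values in $(0,5r]$. It equals $5r$ when $\theta_k=0$, and equals $\frac12|p_{c_k}(\mu_k)|$ when $\theta_k\ge1/(d+1)$.

i) At any $\theta$, choose $k$ with $\theta_k\ge1/(d+1)$. Every subsystem can assign $v(\mu_k)$ with an eigenvalue of modulus at most $\frac12$. In the real case, real gains assign it together with its conjugate. This gives a common invariant subspace of dimension $e=n-1$. By controllability, the eigenvalue on the quotient can be set to zero. Hence the system is $\frac12$-SLASF.

ii) Suppose that $v(z)$ is a common assignable eigenvector at $\theta$, with all eigenvalues in the closed unit disc. The first group forces $z\in O_k$ for some $k$, and the second then forces $\theta_k>0$.

Fix an order $q$. The input matrices have full column rank, so the distances in Lemma 2 ii) are continuous in $\theta$. By Lemmas 1 and 2 and compactness, there is $\epsilon>0$ with the following property. Whenever a closed loop of order $q$ over $\mathbb F$ is $(1,\epsilon)$-triangular at $\theta$, the matrix $T_1(\theta)$ has an eigenvalue within $2r$ of some $\mu_k$ with $\theta_k>0$. In the real case we have used the conjugate symmetry of the spectrum.

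Consider a continuous controller that achieves this accuracy at every $\theta$. The sets
$$C_k=\{\theta:\ T_1(\theta)\text{ has an eigenvalue }\lambda\text{ with }|\lambda-\mu_k|\le2r\}$$
are closed, and every $\theta$ belongs to some $C_k$ with $\theta_k>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [14] states that closed subsets of a simplex with this property have a common point.

At that point $T_1$ has at least $e(d+1)$ distinct eigenvalues, counting conjugates in the real case. Thus $e+1+q\ge e(d+1)$, that is, $q\ge ed-1$. There are only finitely many smaller orders, so one $\epsilon$ excludes them all. ∎
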